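\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{appxthm}{Theorem}[section]
\newtheorem{appxlem}[appxthm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sx}{S_{\bm X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}

\title{The J-L Lemma in RKHS Stops Just Short of\\ the Square Root of the Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
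Kpotufe and Sriperumbudur showed that a Gaussian sketch of a Gram matrix on $n$ samples maps an RKHS to $\R^d$ and preserves $\langle f,\Sigma^3g\rangle$ at the rate $n^{-1/2}+d^{-1/2}$, where $\Sigma$ is the covariance operator. We determine how far the weight $\Sigma^3$ can be raised. The weight $w_*(t)=\sqrt{t/\log(e/t)}$ can be preserved at this rate, with an absolute constant, for all kernels bounded by one and all distributions. No weight of larger order at zero can be, by any procedure. In particular, $\Sigma^p$ has this property if and only if $p>1/2$. These facts are cases of a formula, exact up to constants, for the minimax error of every smooth weight of polynomial type, under every bound on the effective dimension, for all $n$ and $d$. For the original sketch, the factor $\sqrt{s_\Sigma}$ in the error improves to $\sqrt{\log(es_\Sigma)}$, where $s_\Sigma$ is the effective rank, and the factor $s_\Sigma^5$ in the sample size improves to $\sqrt{s_\Sigma}$. Neither improves further. Finally, we show that smoothness is needed: the piecewise linear interpolant of $w_*$ forces an error of order at least $\sqrt{\log\log n/n}$.
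\end{abstract}

\section{Introduction}
Let $K$ be a kernel bounded by one, with RKHS $\cH$, and let $\bm K$ be its Gram matrix on an i.i.d.\ sample $X_1,\dots,X_n$. \citet{KS} studied the \emph{K-JL} map
\[
f\mapsto n^{-3/2}d^{-1/2}\,Z\bm K\,(f(X_1),\dots,f(X_n))^\top ,
\]
where $Z\in\R^{d\times n}$ is standard Gaussian. They proved a Johnson-Lindenstrauss (J-L) lemma for it, uniformly over $\cH$, for the inner product $\langle f,\Sigma^3g\rangle$. As they point out, this inner product nearly erases the directions in which $\Sigma$ is small. It would be better to preserve $\langle f,w(\Sigma)g\rangle$ for a weight $w$ that vanishes slowly at zero. We ask how slowly $w$ may vanish before the rate $n^{-1/2}$ is lost, when any map built from the sample is allowed.

\paragraph{Results Overview.}
Suppose that $\|\Sigma\|\le L$ and that the effective dimension of $\Sigma$ at each level $t$ is at most $D(t)$. For regular weights, Theorem~\ref{thm:minimax} shows that the least achievable worst-case error has the order
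\begin{equation}\label{eq:overview}
\sup_{0<t\le L}w(t)\left(1\wedge\sqrt{\frac{\log(eD(t))}{nt}}\right)+\sup\{w(t):D(t)\ge d+1\}.
\end{equation}
With no restriction on $\Sigma$, the first term is of order $n^{-1/2}$ for $w(t)=t^p$ with $p>1/2$, and of order $(\log n/n)^p$ for $p\le1/2$. The largest weight with rate $n^{-1/2}$ is
\[
w_*(t)\doteq\sqrt{t/\log(e/t)},
\]
and it remains the largest when irregular weights are admitted (Theorem~\ref{thm:critical}).

The lower bound in \eqref{eq:overview} uses distributions with orthogonal features, for which $\Sigma$ commutes with its empirical version. Most of the work goes into showing that no other distribution is harder, even by an iterated logarithm. This depends on the smoothness of $w$. Example~\ref{ex:corner} gives a weight that is comparable to $w_*$, together with its derivative, and has rate $n^{-1/2}$ for orthogonal features but not in general.

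{\it Time complexity.} For $w(t)=t^3$ our upper bounds apply to K-JL itself (Section~\ref{sec:kjl}). For weights such as $w_*$, our maps apply a nonpolynomial function to $\bm K$, for instance through an eigendecomposition. The gain is therefore statistical, and the low preprocessing cost of K-JL is not retained.

\paragraph{Further Related Work.}
For $w(t)=t$, the dependence on $n$ in our upper bound follows from dimension-free matrix Bernstein inequalities \citep{HKZ,Minsker}; see \citet{MR} for recent refinements. These also give it for integer powers. For $p<1$, the usual tool in kernel learning is $\|A^p-A'^p\|\le\|A-A'\|^p$ \citep[e.g.,][]{BPR}, which yields $n^{-p/2}$. We measure the sampling error relative to $\Sigma+t$, a standard device \citep{CDV}. Relative perturbation bounds for eigenvalues and eigenvectors are developed by \citet{JW}, and smooth functionals of Gaussian covariances by \citet{Kol}. We know of no earlier sharp rate for fractional powers under boundedness alone.

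For orthogonal features and $w(t)=t$, the problem is to estimate a discrete distribution in $\ell_\infty$. There the rate is governed by $\sup_j\lambda_j\log(j+1)$, where the $\lambda_j$ are the ordered probabilities \citep{CK,KP}. Formula \eqref{eq:overview} is an operator counterpart of this, and its lower bound uses the classical mixture argument. Our upper bound uses the dyadic estimate for triangular truncation \citep{KwP}, and a refinement of the matrix Khintchine inequality in the spirit of \citet{Tropp18} and \citet{BBH}. Example~\ref{ex:corner} turns the failure of the matrix absolute value to be Lipschitz \citep{Kato,Davies} into a statistical lower bound.

\subsection*{Paper Outline}
Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:intuition} explains the formula informally. Section~\ref{sec:results} proves it. Section~\ref{sec:examples} treats K-JL and weights with corners. The remaining proofs and the quoted tools are in the appendix.

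\section{Preliminaries}\label{sec:prelim}
Throughout, $K$ is a measurable kernel with separable RKHS $\cH$ and $\sup_xK(x,x)\le1$. Let $X_1,\dots,X_n$ be i.i.d.\ with law $\rho$, and put
\[
\phi_k\doteq K(\cdot,X_k),\qquad \Sigma\doteq\E\,\phi_1\otimes\phi_1,\qquad
\Sigma_n\doteq\frac1n\sum_{k=1}^n\phi_k\otimes\phi_k,\qquad \Delta\doteq\Sigma_n-\Sigma .
\]
The eigenvalues of $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$, and $s_\Sigma\doteq\tr\Sigma/\|\Sigma\|$. We write $\|\cdot\|$ for Hilbert and operator norms, and $\|A\|_{L^p}\doteq(\E\|A\|^p)^{1/p}$.

A \emph{weight} is a bounded function $w:[0,1]\to[0,\infty)$ with $w(0)=0$. An \emph{$(n,d)$-map} is any rule, possibly randomized, that takes $K$ and the sample and returns a bounded linear $\hat\Theta:\cH\to\R^d$. Its error is the one used by \citet{KS}:
\[
\err_w(\hat\Theta)\doteq\sup_{\|f\|,\|g\|\le1}\big|\langle\hat\Theta f,\hat\Theta g\rangle-\langle f,w(\Sigma)g\rangle\big|
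=\|\hat\Theta^*\hat\Theta-w(\Sigma)\| .
\]

The \emph{effective dimension} at level $t$ is $D_\Sigma(t)\doteq\sum_i(1\wedge\lambda_i/t)$. It lies between $\tr\Sigma(\Sigma+t)^{-1}$ and twice that value. A \emph{profile} is a number $L\in(0,1]$ together with a non-increasing $D:(0,L]\to[1,\infty)$ such that $tD(t)$ is non-decreasing and at most one. Every $\Sigma\ne0$ has a profile of its own, namely $(\|\Sigma\|,D_\Sigma)$. Let $\cP(L,D)$ consist of the pairs $(K,\rho)$ with $\|\Sigma\|\le L$ and $D_\Sigma\le D$ on $(0,L]$, and define
\[
\cR_{n,d}(w;L,D)\doteq\inf_{(n,d)\text{-maps}}\ \sup_{\cP(L,D)}\E\err_w(\hat\Theta).
\]
The profile $L=1$, $D(t)=1/t$ admits every pair. For it we write $\cR_{n,d}(w)$.

\begin{assumption}[Regular weight]\label{as:reg}
The weight extends to a positive $C^3$ function on $(0,2]$, and for some $B\ge1$,
\[
tw'(t)\ge w(t)/B,\qquad |t^kw^{(k)}(t)|\le Bw(t)\quad(k=1,2,3).
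\]
\end{assumption}
All positive powers are regular, and so is $w_*$. Integration gives
\begin{equation}\label{eq:growth}
u^{1/B}\le w(ut)/w(t)\le u^B\qquad(u\ge1,\ ut\le2).
\end{equation}
The constants in $\lesssim$ and $\asymp$ depend only on $B$. Given a profile, put
\[
\ell(t)\doteq\log(eD(t)),\qquad \eps(t)\doteq\sqrt{\frac{\ell(t)}{nt}},\qquad
r_n\doteq\sup_{0<t\le L}w(t)\,(1\wedge\eps(t)).
\]

\section{Intuition on the Critical Weight}\label{sec:intuition}
This section is heuristic, and no proof relies on it. Suppose that $\rho$ has $D(t)$ atoms of mass $t$ with orthonormal features. Each is sampled about $nt$ times, so the least accurate of their frequencies has relative error about $\eps(t)$. A regular weight turns this into an error $w(t)\eps(t)$. When $D(t)=1/t$, this equals $n^{-1/2}$ at every level exactly if $w=w_*$.

For general features, $\Delta$ also couples different levels of the spectrum. About $\log n$ dyadic levels matter, and for $w_*$ they contribute equally. Adding them up loses a factor $\log n$. To first order, the coupling between eigenvalues $s\ll t$ is multiplied by
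\[
\frac{w(t)-w(s)}{t-s}\approx\frac{w(t)}t ,
\]
which does not decay as the levels separate. We are thus left with a triangular truncation of a random operator, and truncation can enlarge norms by an unbounded factor.

However, a block far from the diagonal has very unequal row and column variances. We show that such a block does not incur the factor $\sqrt{\ell(t)}$. After discarding a negligible part, the truncation costs only $\log\ell(t)$, and the saved factor pays for it.

\section{Main Results}\label{sec:results}
Unless stated otherwise, our constructions use the linear kernel on the unit ball of $\ell_2$, with standard basis $(e_i)$. The first one needs no regularity.

\begin{pro}\label{pro:test}
For any weight, any profile, any $t\le L$ and any $0<\delta\le1\wedge\frac12\eps(t)$,
\[
\cR_{n,d}(w;L,D)\ge\tfrac18\,\big|w(t/2)-w((1-\delta)t/2)\big| .
\]
\end{pro}
\begin{proof}
Let $m=\lfloor D(t)\rfloor$. Let $\rho_0$ put mass $t/2$ on each of $e_1,\dots,e_m$, and the remaining mass $p_0\ge1/2$ on the origin. Let $\rho_i$ move mass $\delta t/2$ from $e_i$ to the origin. These laws lie in $\cP(L,D)$, because $D(t)(1\wedge t/s)\le D(s)$ for all $s\le L$. For $i,j\ge1$,
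\[
\int\frac{d\rho_i}{d\rho_0}\frac{d\rho_j}{d\rho_0}\,d\rho_0=1+\frac{\delta^2t^2}{4p_0}+\frac{\delta^2t}{2}\,1_{\{i=j\}} .
\]
Put $x=n\delta^2t/2\le\ell(t)/8$. Then $xt\le tD(t)/8\le1/8$, and $e^x-1\le eD(t)/8\le em/4$. Hence the mixture $m^{-1}\sum_{i\ge1}\rho_i^{n}$ has a $\chi^2$-divergence from $\rho_0^n$ satisfying
\[
1+\chi^2\le e^{xt}\Big(1+\frac{e^x-1}m\Big)\le e^{1/8}(1+e/4)<2 .
\]
Their total variation distance is at most $1/2$, so every test between them has an error probability of at least $1/4$. The operator $w(\Sigma)$ under each $\rho_i$ is at distance $\gamma=|w(t/2)-w((1-\delta)t/2)|$ from its value under $\rho_0$. Testing whether $\hat\Theta^*\hat\Theta$ is within $\gamma/2$ of the latter proves the claim.
\end{proof}

\begin{thm}[Convergence of weighted inner products]\label{thm:upper}
Let $w$ be regular, let $(K,\rho)\in\cP(L,D)$, and suppose $nL\ge\ell(L)$. Then
\[
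\E\|w(\Sigma_n)-w(\Sigma)\|\lesssim r_n .
\]
\end{thm}

\noindent{\bf Remark.} (The corresponding sketch) Let $\sx f=(f(X_k))_{k\le n}$, and let $g(t)=w(t)/t$ with $g(0)=0$. Then $w(\Sigma_n)=n^{-1}\sx^*g(\bm K/n)\sx$. Given the sample,
\[
\hat\Theta_w\doteq(nd)^{-1/2}Z\,g(\bm K/n)^{1/2}\sx
\]
is therefore a Gaussian projection with covariance $w(\Sigma_n)$. For $w(t)=t^3$ it is K-JL. On $N$ fixed unit functions, and for $d\ge\log(2N)$, the classical J-L argument and Theorem~\ref{thm:upper} bound its expected maximal error by a constant times $r_n+w(L)\sqrt{\log(2N)/d}$. For the optimal bound over all of $\cH$, we use spectral truncation in place of $Z$.

\begin{proof}
\emph{Step 1: levels.} Put $t_j=2^{-j}L$, $\ell_j=\ell(t_j)$ and $\eps_j=\eps(t_j)$. Since $D(t)\le D(t/2)\le2D(t)$, we have $\sqrt2\le\eps_{j+1}/\eps_j\le2$. Let $J\ge0$ be the last index with $\eps_J\le1$. Then
\begin{equation}\label{eq:levels}
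w(t_j)\eps_j\le r_n\quad(j\le J),\qquad w(t_J)\le2r_n,\qquad \sum_{j\le J}\eps_j\lesssim1 .
\end{equation}
Let $E_j=(\Sigma+t_j)^{-1/2}\Delta(\Sigma+t_j)^{-1/2}$. It is an average of $n$ i.i.d.\ centered operators of norm at most $1/t_j$. Their second moment is at most $t_j^{-1}\Sigma(\Sigma+t_j)^{-1}$. Theorem~\ref{tool:bern} gives
\begin{equation}\label{eq:E}
\|E_j\|_{L^{q\ell_j}}\lesssim q\,\eps_j\qquad(j\le J,\ q\ge1).
\end{equation}
Let $Q_j$ be the spectral projection of $\Sigma$ on $[0,t_j]$ for $j\le J$, and let $Q_j=0$ for $j>J$. Put
\[
P_j=Q_j-Q_{j+1},\qquad \Pi_j=P_0+\dots+P_j,\qquad \cO=\{j<J:P_j\ne0\}.
\]
For $j<J$, the rank of $\Pi_j$ is at most $D(t_j/2)\le e^{\ell_j}$. So the $k$-th element $j$ of $\cO$ satisfies $k\le e^{\ell_j}$, and
\begin{equation}\label{eq:occ}
\sum_{j\in\cO}e^{-2\ell_j}\le2 .
\end{equation}
By \eqref{eq:E} and Lemma~\ref{lem:max}, the variable $V=\max_{j\in\cO}\|E_j\|/\eps_j$ has $\E V\lesssim1$. (An empty maximum is zero.)

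\emph{Step 2: linearization.} Fix a smooth non-increasing $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Write $w=w_-+\tilde w+w_+$, where $\tilde w=\sum_{j<J}w_j$ and
\[
w_-(s)=w(s)\chi(s/t_J),\quad w_j(s)=w(s)[\chi(s/t_j)-\chi(s/t_{j+1})],\quad w_+(s)=w(s)[1-\chi(s/L)].
\]
Each $w_j$ is supported in $[t_j/2,2t_j]$. Also $0\le\tilde w\le w$, and $\tilde w=0$ on $[0,t_J]$.

By \eqref{eq:growth} and \eqref{eq:levels}, $0\le w_-\lesssim r_n$. Next, $w_+(\Sigma)=0$ and $w_+(s)\lesssim w(L)(s/L)^B(s/L-1)_+$. Since $\|\Sigma_n\|\le L(1+2\|E_0\|)$, Cauchy-Schwarz and \eqref{eq:E} give $\E\|w_+(\Sigma_n)\|\lesssim w(L)\eps_0\le r_n$.

For a function $f$, let $f^{[1]}(s,t)=(f(t)-f(s))/(t-s)$, with $f^{[1]}(t,t)=f'(t)$. Let $\partial f$ be the operator with entries $f^{[1]}(\lambda_a,\lambda_b)\Delta_{ab}$ in an eigenbasis of $\Sigma$. Lemma~\ref{lem:lin} gives
\begin{equation}\label{eq:lin}
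\|\partial w_j\|\lesssim w(t_j)\|E_j\|,\qquad
\|w_j(\Sigma_n)-w_j(\Sigma)-\partial w_j\|\lesssim w(t_j)\|E_j\|^2 .
\end{equation}
The expected remainders sum to at most a constant times $\sum_{j<J}w(t_j)\eps_j^2\lesssim r_n$. It remains to bound the self-adjoint operator $\partial\tilde w$.

\emph{Step 3: blocks.} For $j\le i\le J$, the block $P_i(\partial\tilde w)P_j$ vanishes unless $j\in\cO$. If $i\le j+1$, only the $w_k$ with $j\le k\le j+2$ contribute to it, and for these $\|E_k\|\le4\|E_j\|$. By \eqref{eq:lin}, such a block has norm $\lesssim r_nV$.

If $i\ge j+2$, the block involves eigenvalues $s\le t_i$ and $t\in(t_j/2,t_j]$. Here $s/t\le2t_i/t_j\le1/2$, and
\[
\tilde w^{[1]}(s,t)=\frac{\tilde w(t)}t+\sum_{k\ge1}s^k\,\frac{\tilde w(t)}{t^{k+1}}-\sum_{k\ge0}s^k\tilde w(s)\,\frac1{t^{k+1}} .
\]
Each term is a function of $s$ times a function of $t$, so it multiplies $P_i\Delta P_j$ on the left and right by functions of $\Sigma$. Moreover $\|P_i\Delta P_j\|\le2t_j\eps_jV$ and $\eps_j\le2^{-(i-j)/2}\eps_i$. Thus the two series contribute at most a constant times
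\[
\big(2^{-(i-j)}w(t_j)+w(t_i)\big)\eps_jV\lesssim2^{-(i-j)/2}\,r_nV .
\]
The sum of the blocks on one diagonal has the norm of its largest block. Summing over diagonals,
\[
\|\partial\tilde w\|\lesssim r_nV+\Big\|\sum_{j<J}Q_{j+2}\Delta P_j\,\tilde w(\Sigma)\Sigma^{-1}\Big\| .
\]
Negative powers of $\Sigma$ are taken on the range of $I-Q_J$, and are zero on its complement. For $t\in(t_j/2,t_j]$, \eqref{eq:levels} gives $\tilde w(t)/\sqrt{nt}\le\sqrt2\,r_n\ell_j^{-1/2}$. The last norm is therefore at most $\sqrt2\,r_n\|T\|$, where
\[
G\doteq\sqrt n\,\Delta\Sigma^{-1/2},\qquad T\doteq\sum_{j<J}\ell_j^{-1/2}Q_{j+2}GP_j .
\]
The following lemma, proved in Section~\ref{app:tri}, completes the proof.
\end{proof}

\begin{lem}\label{lem:tri}
$\E\|T\|$ is bounded by an absolute constant.
\end{lem}

\begin{thm}[Minimax error]\label{thm:minimax}
Let $w$ be regular. Let $\tau_d=\sup\{t\le L:D(t)\ge d+1\}$, with $\sup\emptyset=0$. For every profile and all $n,d\ge1$,
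\[
\cR_{n,d}(w;L,D)\asymp r_n+w(\tau_d).
\]
\end{thm}
\begin{proof}
Apply Proposition~\ref{pro:test} with $\delta=\frac12(1\wedge\eps(t))$. By \eqref{eq:growth},
\[
w(t/2)-w((1-\delta)t/2)\ge2^{-B}w(t)\,\delta/B ,
\]
so $\cR_{n,d}\gtrsim r_n$. If $D(t)\ge d+1$, put mass $t$ on each of $e_1,\dots,e_{d+1}$ and the rest on the origin. This law is in $\cP(L,D)$. Every $\hat\Theta$ vanishes on a unit vector in the span of these atoms, so its error is at least $w(t)$. Hence $\cR_{n,d}\ge w(\tau_d)$.

If $nL<\ell(L)$, then $r_n=w(L)$ and the zero map attains the bound. Otherwise, choose $\hat\Theta$ so that $\hat\Theta^*\hat\Theta$ keeps the top $d$ eigenvalues of $w(\Sigma_n)$. Weyl's inequality gives
\[
\err_w(\hat\Theta)\le2\|w(\Sigma_n)-w(\Sigma)\|+w(\lambda_{d+1}).
\]
If $\lambda_{d+1}>0$, then $D(\lambda_{d+1})\ge d+1$, so $\lambda_{d+1}\le\tau_d$. Now apply Theorem~\ref{thm:upper}.
\end{proof}

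\begin{thm}[The critical weight]\label{thm:critical}
For all $n,d\ge1$,
\[
\cR_{n,d}(w_*)\asymp\frac1{\sqrt n}+\frac1{\sqrt{d\log(ed)}},
\]
with absolute constants. Conversely, let $w$ be any weight, regular or not, with $\inf_d\cR_{n,d}(w)=O(n^{-1/2})$. Then $w(t)=O(w_*(t))$ as $t\to0$. For powers, with constants depending on $p$,
\[
\cR_{n,d}(t^p)\asymp d^{-p}+
\begin{cases}n^{-1/2},&p>1/2,\\ (\log(en)/n)^p,&0<p\le1/2.\end{cases}
\]
\end{thm}
\begin{proof}
Here $\ell(t)=\log(e/t)$ and $\tau_d=1/(d+1)$. For $w_*$ we have $w_*(t)\eps(t)=n^{-1/2}$ at every $t$. For $p>1/2$, the function $t^{p-1/2}\sqrt{\ell(t)}$ is bounded and equals one at $t=1$. For $p\le1/2$ it is decreasing, so the supremum defining $r_n$ is attained where $\eps(t)=1$, that is, at $t\asymp\log(en)/n$. Theorem~\ref{thm:minimax} gives the stated rates.

For the converse, let $t\le1/4$ and $n=\lfloor\ell(t)/(4t)\rfloor\ge1$. Then $\eps(t)\ge2$, and Proposition~\ref{pro:test} with $\delta=1$ gives $w(t/2)=O(n^{-1/2})=O(w_*(t/2))$.
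\end{proof}

\noindent{\bf Remark.} (Fast decay) Eigenvalue decay does not restore the rate $n^{-1/2}$ for $\Sigma^{1/2}$. For this weight $\sqrt n\,r_n$ stays bounded if and only if $D$ is bounded. The profile $D(t)=\log(e/t)$, which describes exponential decay, gives $r_n\asymp\sqrt{\log\log n/n}$ for large $n$.

\medskip
\noindent{\bf Remark.} (Gaussian kernel) For $D(t)=1/t$, the lower bound of Theorem~\ref{thm:minimax} already holds for a Gaussian kernel of fixed bandwidth on $\R$. In both constructions, give the atoms $e_i$ mass $t/2$, and replace the origin by the uniform law on at least $2/L$ further basis vectors. The likelihood ratios are unchanged, the separation $\gamma$ does not decrease, and $\|\Sigma\|\le L/2$. Now represent these finitely many atoms by points of $\R$ whose spacing tends to infinity. Their Gram matrix tends to the identity, and the bounds pass to the limit because $w$ is continuous.

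\section{Relations to K-JL and to Weights with Corners}\label{sec:examples}
\subsection{The Sharp Form of the K-JL Bound}\label{sec:kjl}
Let $w(t)=t^3$ and $L=\|\Sigma\|$. At constant confidence, Theorem~1 of \citet{KS} bounds the error of K-JL by a constant times $L^3(\sqrt{s_{\Sigma^3}/d}+\sqrt{s_\Sigma/(nL)})$, provided that $nL\gtrsim s_\Sigma^5$.

\begin{cor}\label{cor:kjl}
If $nL\ge2\sqrt{s_\Sigma}$ and $d\ge s_{\Sigma^3}$, then K-JL satisfies
\begin{equation}\label{eq:kjl}
\E\err_w(\hat\Theta_w)\lesssim L^3\left(\sqrt{\frac{s_{\Sigma^3}}d}+\sqrt{\frac{\log(es_\Sigma)}{nL}}\right).
\end{equation}
Conversely, let $1\le s\le1/L$ and $nL\ge\log(es)$. Every $(n,d)$-map has expected error $\gtrsim L^3\sqrt{\log(es)/(nL)}$ for some $(K,\rho)$ with $\|\Sigma\|\le L$ and $\tr\Sigma\le sL$.
\end{cor}
\begin{proof}
The last two constraints define the class with profile $D(t)=sL/t$. For this profile $t^3\eps(t)$ is increasing, so $r_n=L^3\eps(L)$. Theorem~\ref{thm:minimax} gives the converse.

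Now take $s=s_\Sigma$. Since $\log(es)\le2\sqrt s$, Theorem~\ref{thm:upper} gives $\E\|\Sigma_n^3-\Sigma^3\|\lesssim L^3\eps(L)$, and hence $\E\|\Sigma_n^3\|\lesssim L^3$. Sorting the triples in $\tr\bm K^3$ by their number of distinct indices gives
\[
\E\tr\Sigma_n^3\le\tr\Sigma^3+\frac{3\tr\Sigma^2}n+\frac{\tr\Sigma}{n^2}\le5\tr\Sigma^3 .
\]
The last step uses $\tr\Sigma/n^2\le L^3$ and $(\tr\Sigma^2)^2\le\tr\Sigma\,\tr\Sigma^3$. Apply Theorem~\ref{tool:kl} given the sample, and then Cauchy-Schwarz, to obtain \eqref{eq:kjl}.
\end{proof}

Theorem~\ref{tool:kl} is two-sided, so K-JL attains the first term of \eqref{eq:kjl} for every $(K,\rho)$ as $n\to\infty$. The condition on $n$ is also of the right order.

\begin{example}[The factor $\sqrt{s_\Sigma}$ is needed]
Put mass $L$ on $e_1$ and spread the rest uniformly over at least $L^{-3/2}$ other basis vectors. Take $d=2$. Then \eqref{eq:kjl} fails as $L\to0$ whenever $\log(es_\Sigma)\le nL=o(\sqrt{s_\Sigma})$.
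\end{example}
Indeed, $s_\Sigma=1/L$ and $s_{\Sigma^3}\le2$, so the right side of \eqref{eq:kjl} is $O(L^3)$. But $\Sigma_n$ has trace one and rank at most $n$, so $\tr\Sigma_n^3\ge n^{-2}$. Since $\hat\Theta_w$ has rank at most two,
\[
\E\err_w(\hat\Theta_w)\ge\tfrac12\E\tr\Sigma_n^3-L^3\ge L^3\Big(\frac{s_\Sigma}{2(nL)^2}-1\Big).
\]

\subsection{An Obstruction That Orthogonal Features Do Not Show}
Proposition~\ref{pro:test} hides a change in one eigenvalue. The next bound, proved in Section~\ref{app:matrix}, applies to any small matrix perturbation, even one of full rank.

\begin{pro}\label{pro:matrix}
Let $A,A'$ be symmetric $m\times m$ matrices with spectra in $[t/2,2t]$. Suppose $6mt\le1$ and $\|A-A'\|\le\frac14(t\wedge\sqrt{t/n})$. Then for every weight and every $d$,
\[
\cR_{n,d}(w)\ge\tfrac18\|w(A)-w(A')\| .
\]
\end{pro}

\begin{example}[Corners cost an iterated logarithm]\label{ex:corner}
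Let $\bar w$ interpolate $w_*$ linearly between the points $2^{-j}$, $j\ge0$, with $\bar w(0)=0$. Whenever $\Sigma_n$ commutes with $\Sigma$ almost surely, $\E\|\bar w(\Sigma_n)-\bar w(\Sigma)\|\lesssim n^{-1/2}$. Nevertheless, for all large $n$,
\[
\inf_d\cR_{n,d}(\bar w)\gtrsim\sqrt{\frac{\log\log n}n}.
\]
\end{example}
\begin{proof}
Regularity of $w_*$ gives $\bar w'\asymp w_*'$ almost everywhere. Thus $|\bar w(s)-\bar w(t)|\lesssim|w_*(s)-w_*(t)|$, and the first claim follows from Theorem~\ref{thm:upper} in a common eigenbasis.

For the second we need a quantitative form of the example of \citet{Kato} and \citet{Davies}. Let $x_i=2^{-i}$ for $1\le i\le k$, and $A_0=\diag(x)\oplus(-\diag(x))$. Define
\[
S=\begin{pmatrix}0&-R\\R^\top&0\end{pmatrix},\qquad R_{ij}=\frac1{(j-i)(x_i+x_j)}\quad(i\ne j),\qquad R_{ii}=0 .
\]
Then $\|S\|\le k2^k\le4^k$. The commutators $[S,A_0]$ and $[S,|A_0|]$ are symmetric with zero diagonal blocks. Their upper right blocks have zero diagonals, and off-diagonal entries
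\[
\frac1{j-i}\qquad\text{and}\qquad\frac{x_i-x_j}{(x_i+x_j)(j-i)}\ge\frac1{3|i-j|},
\]
respectively. The first block has norm at most $\pi$, by Hilbert's inequality. The second has norm at least $\frac13\log(k/2)$, by testing on a constant vector. Put $A_\gamma=e^{\gamma S}A_0e^{-\gamma S}$ for $0<\gamma\le16^{-k}$. The second-order Taylor remainder of $|A_\gamma|=e^{\gamma S}|A_0|e^{-\gamma S}$ is at most $\gamma^2\|S\|^2\le\gamma$. Hence
\begin{equation}\label{eq:kato}
\|A_\gamma-A_0\|\le\pi\gamma,\qquad \big\||A_\gamma|-|A_0|\big\|\ge\gamma\big(\tfrac13\log(k/2)-1\big).
\end{equation}

Choose a power of two $k\in(\frac1{20}\log_2n,\frac1{10}\log_2n]$, and set $t=1/(16k)$ and $\gamma=1/(13\sqrt{nt})$. For large $n$ we have $\gamma\le n^{-2/5}\le16^{-k}$. The matrices $A=t(I+A_0)$ and $A'=t(I+A_\gamma)$ then satisfy the hypotheses of Proposition~\ref{pro:matrix} with $m=2k$.

On $[t/2,2t]$ we can write $\bar w(s)=a+bs-b'|s-t|$. Since $w_*(ut)/w_*(t)\to\sqrt u$ as $t\to0$,
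\[
bt/w_*(t)\to1/2,\qquad b't/w_*(t)\to(3-2\sqrt2)/2>0 .
\]
So for large $n$, \eqref{eq:kato} gives
\[
\|\bar w(A)-\bar w(A')\|\gtrsim w_*(t)\,\gamma\log k=\frac{\log k}{13\sqrt{n\log(16ek)}}\asymp\sqrt{\frac{\log\log n}n}.\qedhere
\]
\end{proof}
Thus Theorem~\ref{thm:minimax} fails if Assumption~\ref{as:reg} is imposed on the first derivative only. We do not claim a matching upper bound for $\bar w$.

\appendix
\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:tri}}\label{app:tri}
All constants in this proof are absolute.

\emph{Step 1: rectangles.} Let $j\in\cO$ and $j<i\le J$. Since $Q_i\Sigma\Pi_j=0$,
\[
Q_iG\Pi_j=\sum_{k=1}^na_kb_k^\top,\qquad a_k=Q_i\phi_k,\qquad b_k=n^{-1/2}\Sigma^{-1/2}\Pi_j\phi_k ,
\]
and the summands are independent and centered. Symmetrize, and apply Lemma~\ref{lem:khin} given the sample, with $p=2\ell_j$. This is allowed because $\Pi_j$ has rank at most $e^{\ell_j}$. We have $\|a_k\|\le1$ and $\|b_k\|^2\le2/(nt_j)$. Also
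\[
\Big\|\sum_kb_kb_k^\top\Big\|\le1+3\|E_j\|,\qquad
\Big\|\sum_ka_k\otimes a_k\Big\|\le nt_i(1+2\|E_i\|).
\]
So the parameters of that lemma satisfy $\alpha^2\le1+3\|E_j\|$ and $\beta^2\le2^{1+j-i}(1+2\|E_i\|)$. Since $\ell_j\le\ell_i$, \eqref{eq:E} yields
\[
\|Q_iG\Pi_j\|_{L^{4\ell_j}}\lesssim c_{ij}\doteq1+\sqrt{\ell_j}\,2^{-(i-j)/4}.
\]
Let $U$ be the maximum of $\|Q_iG\Pi_j\|/c_{ij}$ over all these pairs. For fixed $j$ the numerator is non-increasing in $i$, and $c_{ij}\in[1,2]$ once $i-j\ge2\log_2\ell_j$. Up to a factor two, at most $3\ell_j$ values of $i$ therefore matter. Lemma~\ref{lem:max} and \eqref{eq:occ} give $\E U\lesssim1$.

\emph{Step 2: near the diagonal.} Partition the indices $j<J$ into the intervals
\[
I_m=\{j<J:2^m\le\ell_j<2^{m+1}\},\qquad m\ge0 .
\]
For an interval $I\subset I_m$, put $F(I)=\sum_{j\in I}Q_{j+2m+2}GP_j$. Then
\begin{equation}\label{eq:split}
\|T\|\le\Big\|\sum_m\sum_{j\in I_m}\sum_{h=2}^{2m+1}\ell_j^{-1/2}P_{j+h}GP_j\Big\|+\sum_m2^{-m/2}\|F(I_m)\| .
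\end{equation}
A block in the first term has norm at most $U(\ell_j^{-1/2}+2^{-h/4})\le3U2^{-h/4}$, because $h\le2m+1$. Summing one diagonal at a time bounds that term by a constant times $U$. It now suffices to prove $\E\|F(I_m)\|\lesssim m+1$.

\emph{Step 3: short intervals.} Fix $m$, and put $h=2m+2$. For every $z\in I_m$,
\begin{equation}\label{eq:rect}
\Big\|Q_{z+h}G\sum_{j\in I_m,\,j\le z}P_j\Big\|\le2U .
\end{equation}
Indeed, if this operator is nonzero, let $z'$ be the last element of $\cO\cap I_m$ with $z'\le z$. The operator is a compression of $Q_{z'+h}G\Pi_{z'}$, and $c_{z'+h,z'}\le2$.

For $I=[u,v]\subset I_m$, write
\[
F(I)=Q_{v+h}G\sum_{j\in I}P_j+F'(I),\qquad F'(I)=\sum_{u\le j\le i<v}P_{i+h}GP_j .
\]
Splitting $I$ into halves $[u,z]$ and $[z+1,v]$ gives
\[
F'(I)=F'([u,z])+F'([z+1,v])+\sum_{u\le j\le z\le i<v}P_{i+h}GP_j .
\]
The first two terms occupy disjoint rows and disjoint columns, and the third is bounded by \eqref{eq:rect}. Since $F'$ vanishes on singletons, induction gives
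\begin{equation}\label{eq:short}
\|F(I)\|\le2U(k+1)\qquad\text{if }|I|\le2^k .
\end{equation}

\emph{Step 4: long intervals.} Put $\bar\ell=2^{m+1}$. Cut $I_m$ into consecutive intervals $I^1,\dots,I^q$ of length $4\bar\ell$, the last possibly shorter. Let $u_r$ be the first index of $I^r$. By \eqref{eq:short}, each $F(I^r)$ has norm at most $2U(m+4)$. Define
\[
Y=\sum_{r\le q-2}Q_{u_{r+2}}F(I^r).
\]
For $r\le q-2$, the operator $F(I^r)-Q_{u_{r+2}}F(I^r)$ has its columns in $I^r$ and its rows in $I^r\cup I^{r+1}$. For indices $r$ of equal parity, these rows and columns are disjoint. Treating the even $r$, the odd $r$ and the last two intervals separately, we get
\[
\|F(I_m)-Y\|\le8U(m+4).
\]
To bound $Y$, let $j\in I^r$ and $i=u_{r+2}$. Then $i\in I_m$ and $i-j>4\bar\ell$. In Hilbert-Schmidt norm,
\[
\E\|Q_iGP_j\|_{\rm HS}^2=\E\|Q_i\phi_1\|^2\|\Sigma^{-1/2}P_j\phi_1\|^2
\le\frac{2\tr(Q_i\Sigma)}{t_j}\le\frac{2t_i}{t_j}D(t_i)\le2^{-4\bar\ell}e^{\bar\ell}.
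\]
At most $e^{\bar\ell}$ indices $j\in I_m$ have $P_j\neq0$. So $\E\|Y\|_{\rm HS}^2\le2^{-4\bar\ell}e^{2\bar\ell}\le1$. Hence $\E\|F(I_m)\|\lesssim m+1$, and \eqref{eq:split} proves the lemma.\qed

\subsection{Proof of Proposition~\ref{pro:matrix}}\label{app:matrix}
We use Assouad's method. Assume $A\ne A'$, and choose a basis in which $M=(A+A')/2$ is diagonal. Put
\[
H=(A-A')/2,\qquad u_i=He_i/\|H\|,\qquad \delta=2\|H\|/t .
\]
Then $\sum_iu_iu_i^\top\preceq I$, $\delta\le1/4$ and $nt\delta^2\le1/16$.

For $\sigma\in\{\pm1\}^m$, let $\rho_\sigma$ give mass $t(1\pm\delta\sigma_i)$ to the point $\frac12(e_i,\pm u_i)\in\R^m\oplus\R^m$. These masses total $2mt$. The matrix
\[
\Big(M-\frac t2I\Big)\oplus\Big(M-\frac t2\sum_iu_iu_i^\top\Big)
\]
is positive semidefinite, with trace at most $4mt$. Give each vector of an orthonormal eigenbasis a mass equal to its eigenvalue, and put the remaining mass on the origin. This part does not depend on $\sigma$. With $\Lambda=\diag(\sigma)$, the covariance operator is
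\[
\Sigma_\sigma=\begin{pmatrix}M&\Lambda H\\H\Lambda&M\end{pmatrix}
=O\begin{pmatrix}A&0\\0&A'\end{pmatrix}O^\top,\qquad
O=\frac1{\sqrt2}\begin{pmatrix}\Lambda&\Lambda\\I&-I\end{pmatrix}.
\]
Since $O$ is orthogonal, the upper right block of $w(\Sigma_\sigma)$ is $\Lambda W$, where $W=(w(A)-w(A'))/2$. Assume $W\ne0$, and choose a unit $v$ such that $y=Wv$ has norm $\|W\|$. Let $\hat y$ be the upper right block of $\hat\Theta^*\hat\Theta$ applied to $v$. Let $\hat\sigma_i$ be the sign of $\hat y_iy_i$, with ties broken arbitrarily. Then
\[
\err_w(\hat\Theta)\ge\|\hat y-\Lambda y\|\ge\Big(\sum_iy_i^21_{\{\hat\sigma_i\ne\sigma_i\}}\Big)^{1/2}
\ge\frac1{\|y\|}\sum_iy_i^21_{\{\hat\sigma_i\ne\sigma_i\}} .
\]
If two sign vectors differ in one coordinate, the Kullback-Leibler divergence between their sample laws is at most
\[
2nt\delta\log\frac{1+\delta}{1-\delta}\le8nt\delta^2\le\frac12 .
\]
For uniform $\sigma$, Pinsker's inequality then gives $\mathbb P(\hat\sigma_i\ne\sigma_i)\ge1/4$ for each $i$. The average error is at least $\|y\|/4=\|w(A)-w(A')\|/8$.\qed

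\section{Supplementary Results}
In the next lemma, the matrix Khintchine inequality alone would multiply $\alpha$ by $\sqrt p$. The gain comes when $\beta\ll\alpha$.

\begin{appxlem}\label{lem:khin}
Let $a_k\in\cH$ and $b_k\in\R^m$ be fixed, and let $\sigma_k$ be independent uniform signs, $1\le k\le n$. Put $Y=\sum_k\sigma_ka_kb_k^\top$ and
\[
\alpha=\max_k\|a_k\|\,\Big\|\sum_kb_kb_k^\top\Big\|^{1/2},\qquad
\beta=\max_k\|b_k\|\,\Big\|\sum_ka_k\otimes a_k\Big\|^{1/2}.
\]
For $p\ge\log(em)$, we have $\|Y\|_{L^{2p}}\lesssim\alpha+\sqrt{p\alpha\beta}+\sqrt p\,\beta$.
\end{appxlem}
\begin{proof}
By scaling, assume $\max_k\|a_k\|=\|\sum_kb_kb_k^\top\|=1$. Let $Y_S$ be the part of the sum indexed by $S$. Averaging over a uniformly random subset $S$,
\[
Y^*Y=\sum_k\|a_k\|^2b_kb_k^\top+4\,\E_S\,Y_S^*Y_{S^c}.
\]
The first term has norm at most one. Fix $S$ and condition on the signs in $S$. Then $Y_S^*Y_{S^c}=\sum_{l\notin S}\sigma_l(Y_S^*a_l)b_l^\top$ is a random sign series of $m\times m$ matrices. Its two variance norms are at most $\beta^2\|Y_S\|^2$ and $\|W\|$, where
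\[
W=\sum_{l\notin S}z_lb_lb_l^\top,\qquad z_l=\|Y_S^*a_l\|^2 .
\]
For a unit vector $v$, the weights $\langle b_l,v\rangle^2$ sum to at most one. Jensen's inequality therefore gives $\|W\|^p\le\sum_lz_l^p\|b_l\|^2$. Also
\[
\E z_l=\sum_{k\in S}\langle a_k,a_l\rangle^2\|b_k\|^2\le\beta^2 ,
\]
so $\|z_l\|_{L^p}\lesssim p\beta^2$ by Theorem~\ref{tool:khin}(ii). Since $\sum_l\|b_l\|^2\le m\le e^p$, it follows that $\|W\|_{L^p}\lesssim p\beta^2$.

Put $M=\|Y\|_{L^{2p}}$. Conditional Jensen gives $\|Y_S\|_{L^p}\le M$. Theorem~\ref{tool:khin}(i) now yields $M^2\lesssim1+\sqrt p\,\beta M+p\beta$. Solving for $M$ proves the claim.
\end{proof}

The next lemma uses the standard Fourier method for operator functions \citep[see][]{AP}.

\begin{appxlem}\label{lem:lin}
Let $f\in C^3(\R)$ be supported in $[t/2,2t]$, with $t^k\|f^{(k)}\|_\infty\le a$ for $0\le k\le3$. Put $E=(\Sigma+t)^{-1/2}\Delta(\Sigma+t)^{-1/2}$. Then
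\[
\|\partial f\|\lesssim a\|E\|,\qquad\|f(\Sigma_n)-f(\Sigma)-\partial f\|\lesssim a\|E\|^2 .
\]
\end{appxlem}
\begin{proof}
Write $f(s)=h(t/(s+t))$ for $s\ge0$, where $h$ is supported in $[1/3,2/3]$ and has $C^3$ norm $\lesssim a$. By Plancherel and Cauchy-Schwarz, $h(y)=\int\hat h(\xi)e^{i\xi y}d\xi$ with $\int(1+\xi^2)|\hat h(\xi)|\,d\xi\lesssim a$. Let $R=t(\Sigma+t)^{-1}$. For self-adjoint $H$, define
\[
\Psi(H)=\int\hat h(\xi)\,i\xi\int_0^1e^{iu\xi R}He^{i(1-u)\xi R}\,du\,d\xi .
\]
Clearly $\|\Psi(H)\|\lesssim a\|H\|$. Duhamel's formula, applied twice, gives
\[
\|h(R+H)-h(R)-\Psi(H)\|\lesssim a\|H\|^2 .
\]
In an eigenbasis of $\Sigma$, the map $\Psi$ multiplies entries by divided differences of $h$. The operator $H_0=-R^{1/2}ER^{1/2}$ has the entries of $\Delta$ times the divided differences of $s\mapsto t/(s+t)$. By the chain rule for divided differences, $\Psi(H_0)=\partial f$. This proves the first bound.

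If $\|E\|\le1/2$, then
\[
t(\Sigma_n+t)^{-1}=R^{1/2}(I+E)^{-1}R^{1/2}=R+H_0+H_1,\qquad\|H_1\|\le2\|E\|^2 .
\]
The second bound follows with $H=H_0+H_1$. If $\|E\|>1/2$, it follows from the first bound and $\|f\|_\infty\le a$.
\end{proof}

\begin{appxlem}\label{lem:max}
If $\xi_a\ge0$ and $\|\xi_a\|_{L^{p_a}}\le1$ with $p_a\ge1$, then $\E\max_a\xi_a\le e+e\sum_ae^{-p_a}$.
\end{appxlem}
\begin{proof}
Take expectations in $\max_a\xi_a\le e+e\sum_a(\xi_a/e)^{p_a}$.
\end{proof}

\section{Known Technical Tools}
The first statement is Theorem 3.1 of \citet{Minsker}, with the trace prefactor of his equation (3.9). His Section 3.2 extends it to Hilbert spaces. The moment bounds below follow by integrating the tails.

\begin{appxthm}[Bernstein's inequality]\label{tool:bern}
Let $\xi_k$ be i.i.d.\ centered self-adjoint Hilbert-Schmidt operators. Suppose $\|\xi_k\|\le1/t$, $\|\E\xi_k^2\|\le1/t$ and $\tr\E\xi_k^2\le D/t$, where $D\ge1$. Then their average $E$ over $k\le n$ satisfies
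\[
\mathbb P(\|E\|>u)\le14D\exp\Big(-\frac{ntu^2}{2(1+u/3)}\Big)\qquad(u>0).
\]
In particular, $\|E\|_{L^p}\lesssim\sqrt{p/(nt)}+p/(nt)$ for $p\ge\log(eD)$.
\end{appxthm}

\begin{appxthm}[Khintchine inequalities; \citealp{Tropp12,LT}]\label{tool:khin}
Let $\sigma_k$ be independent uniform signs.

(i) For $m\times m$ matrices $A_k$, put $v=\|\sum_kA_kA_k^\top\|\vee\|\sum_kA_k^\top A_k\|$. Then $\mathbb P(\|\sum_k\sigma_kA_k\|\ge u)\le2me^{-u^2/(2v)}$. In particular, $\|\sum_k\sigma_kA_k\|_{L^p}\lesssim\sqrt{pv}$ for $p\ge\log(em)$.

(ii) For vectors $x_k$ in a Hilbert space and $p\ge2$, $\|\sum_k\sigma_kx_k\|_{L^p}\lesssim(p\sum_k\|x_k\|^2)^{1/2}$.
\end{appxthm}

\begin{appxthm}[\citealp{KL}]\label{tool:kl}
Let $v_1,\dots,v_d$ be i.i.d.\ centered Gaussian elements of a separable Hilbert space, with covariance $C$. With absolute constants,
\[
\E\Big\|\frac1d\sum_{i=1}^dv_i\otimes v_i-C\Big\|\asymp\sqrt{\frac{\|C\|\tr C}d}+\frac{\tr C}d .
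\]
\end{appxthm}

\end{document}
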